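\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\R{\mathbb{R}}
\def\Ht{\mathbb{H}^2}
\def\calf{\mathcal{F}}
\def\calt{\mathcal{T}}
\def\cali{\mathcal{I}}
\def\calc{\mathcal{C}}
\def\caln{\mathcal{N}}
\def\calk{\mathcal{K}}
\def\BMO{{\rm BMO}}
\def\ol{\overline}
\def\wt{\widetilde}
\def\ep{\varepsilon}
\def\vr{\varrho}
\def\Del{\Delta}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Sharp conditions for uniqueness and for the large population limit in mean-field price formation with exponential utility}
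\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the price formation model of Fujii and Sekine, in which investors with exponential utility hold bounded liabilities driven by common and idiosyncratic Brownian noise. Risk premia are taken in BMO, and no smallness or Markov assumption is made. Call a nondecreasing function $\Theta$ Osgood if $\int^\infty\Theta(p)^{-2}dp=\infty$. First, consider the liabilities whose Malliavin derivative in the \emph{idiosyncratic} noise has $L^p$-norm $O(\Theta(p))$, uniformly in time. All of them have exactly one mean-field equilibrium if and only if the stocks span the common noise and $\Theta$ is Osgood. Second, suppose that the stocks span the common noise and that the idiosyncratic derivative is bounded. Then the economy of $N$ fully informed agents has an exact equilibrium for every large $N$. All exact equilibria converge to the mean-field one, for all such liabilities whose derivative in the \emph{common} noise is $O(\Theta(p))$ in the same sense, if and only if $\Theta$ is Osgood. In particular, propagation of chaos can fail although the mean-field equilibrium is unique.
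\end{abstract}

\section{Introduction}
A mean-field model of asset prices is expected to do two things. It should determine the prices, and these prices should describe the large but finite markets that the model replaces. For investors with exponential utility, both expectations look reasonable. There are no wealth effects, the complete market equilibrium is given by an explicit formula~\cite{Buhlmann}, and incomplete markets with finitely many trading dates can be treated by backward induction~\cite{CHKP}.

In continuous time, an incomplete market equilibrium is described by a system of backward stochastic differential equations (BSDEs) of quadratic growth. Kardaras, Xing \& \v{Z}itkovi\'c~\cite{KXZ} solve this system uniquely under a smallness condition, and Xing \& \v{Z}itkovi\'c~\cite{XZ} solve it for large Markovian data. Fujii \& Sekine~\cite{FS} introduce a large population version with common and idiosyncratic noise. They derive a mean-field BSDE, solve it for small liabilities by the method of Tevzadze~\cite{Tevzadze} and explicitly for liabilities of an additive form, and show that any bounded solution clears the market asymptotically. See also~\cite{Sekine-thesis}. More recently, Sekine~\cite{Sekine-default} treats default risk on short horizons, and Horst, Schmidek \& Zhang~\cite{HSZ} treat large quadratic systems with weak interactions. For a different model, in which the agents control their trading rates, convergence of finite economies is proved by Fujii \& Takahashi~\cite{FT}.

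Three questions are left open in~\cite{FS}. The first is the well-posedness of the mean-field BSDE for large liabilities, and with it the uniqueness of the equilibrium \cite[Remark 5.2 and Section 6]{FS}. The second is the existence of exact $N$-agent equilibria under a condition that does not deteriorate with $N$ \cite[Remark 5.1]{FS}. The third is the validity of the heuristic argument of \cite[Section 4.1]{FS}, according to which idiosyncratic noise disappears from the $N$-agent prices as $N\to\infty$.

We show that the first and the third question are governed by the same integral test,
\begin{equation}\label{osgood}
\int_2^\infty\frac{dp}{\Theta(p)^2}=\infty,
\end{equation}
applied to two different noises. Here $\Theta(p)$ bounds, up to a constant and uniformly in time, the $L^p$-norm of a Malliavin derivative of the liability. Gaussian tails, $\Theta(p)=\sqrt p$, pass the test, while $\Theta(p)=\sqrt p\log p$ does not. Throughout, liabilities are bounded, of arbitrary size and path dependent, and risk premia belong to BMO as in~\cite{FS}.

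Our first main result, Theorem~\ref{th-main-1}, concerns the class of liabilities whose \emph{idiosyncratic} derivative is controlled by $\Theta$. Their dependence on the common noise is only measurable. Every liability in this class has exactly one mean-field equilibrium if and only if the stocks span the common noise and \eqref{osgood} holds. When \eqref{osgood} fails, there is a continuum of Pareto-ranked equilibria for some liabilities that are i.i.d.\ across the agents and independent of the common noise. Their welfare levels cover most of the range between full insurance and no trade.

Next, let the stocks span the common noise and let the idiosyncratic derivative be bounded, so that the mean-field equilibrium is unique. Theorem~\ref{th-N-existence} gives an exact equilibrium among $N$ fully informed agents for all large $N$. Our second main result, Theorem~\ref{th-main-2}, concerns the class of such liabilities whose \emph{common-noise} derivative is controlled by $\Theta$. All exact equilibria converge to the mean-field equilibrium, for every liability in this class, if and only if \eqref{osgood} holds. When it fails, there are symmetric equilibria in which $N^{-1/2}\sum_iW^i$, the normalized sum of the idiosyncratic noises, acts as a sunspot and has an effect of order one on prices. Thus uniqueness of the mean-field equilibrium does not by itself justify the mean-field approximation.

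The main tool is the substitution $V=e^{\ol y}(1+y-\ol y)$, where $\ol y$ is the population average of the certainty equivalents $y$. It extends the complete market formula of~\cite{Buhlmann}, and it removes every traded direction from the driver. We combine it with several known ideas. The use of upper bounds for each agent together with a lower bound for their average comes from~\cite{KXZ,XZ}. Integrands are bounded by Malliavin derivatives of the terminal value in~\cite{BE,CN}. The optimization over $p$ that leads to \eqref{osgood} is Yudovich's argument for the Euler equation~\cite{Yudovich}.

Our counterexamples place infinitely many explicitly solvable rounds before the horizon. The closest construction we know is that of Wang~\cite{Wang}, who joins solvable blocks and uses a bifurcation argument to obtain multiple Nash equilibria in a two-player game with measurable payoffs. In infinite-horizon discrete-time economies, Calvet~\cite{Calvet} shows that uninsurable risk creates endogenous fluctuations under exponential utility. Sunspots go back to Cass \& Shell~\cite{CS}, and their relation to multiplicity is studied by Gottardi \& Kajii~\cite{GK}. To our knowledge, the two thresholds and the failure of the large population limit in this model are new.

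Section~\ref{sec-notation} fixes the notation. Section~\ref{sec-bsde} treats the equilibrium BSDE for the finite and the infinite population simultaneously. Section~\ref{sec-mf} deals with the mean-field equilibrium and Section~\ref{sec-limit} with the large population limit. Section~\ref{sec-conclusion} concludes, and three auxiliary proofs are given in the Appendix.

\section{Notations}\label{sec-notation}
Fix $T>0$ and integers $d\ge1$ and $1\le n\le d_0$. We work on the completed product of the following canonical spaces, and all filtrations are augmented.
\begin{itemize}
\item $(\Omega^0,\calf^0,\P^0)$ carries a $d_0$-dimensional Brownian motion $W^0$, with filtration $\F^0$.
\item $(\Omega^i,\calf^i,\P^i)$, $i\ge1$, are copies of one space. Each carries a pair $(\xi^i,\gamma^i)$ and an independent $d$-dimensional Brownian motion $W^i$. They generate $\F^i$, and $(\xi^i,\gamma^i)$ is known at time $0$.
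\end{itemize}
The filtration $\F=(\calf_t)$ and its Brownian motion $W$ are specified in Definition~\ref{def-economies}. We write $\E_t=\E[\,\cdot\,|\calf_t]$, and $\|\cdot\|_p$ for the norm of $L^p(\P)$. The space $\Ht$ consists of the progressive processes with $\|z\|_{\Ht}^2=\E\int_0^T|z_t|^2dt<\infty$, and $\Ht_\BMO$ of those with
\[
\|z\|_\BMO^2:=\sup_{t\le T}\Bigl\|\E_t\int_t^T|z_s|^2ds\Bigr\|_\infty<\infty .
\]
A \emph{bounded solution} of a BSDE is a solution $(y,z)$ with $y$ bounded and continuous and $z\in\Ht$. The symbol $\Del$ denotes the difference of corresponding quantities for two solutions. The constant $C$ may change from line to line.

We use the following facts from Kazamaki~\cite[Chapters 2 and 3]{Kazamaki}. If $b\in\Ht_\BMO$, then $\int_0^T|b|^2dt$ has all moments, and the stochastic exponential of $\int b\,dW$ defines a probability $\mathbb Q\sim\P$. Moreover,
\begin{equation}\label{bmo-facts}
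\E^{\mathbb Q}_t|X|\le C\bigl(\E_t|X|^r\bigr)^{1/r},\qquad \|z\|_{\BMO(\mathbb Q)}\le C\|z\|_\BMO,
\end{equation}
where $C$ and $r\ge2$ depend only on an upper bound for $\|b\|_\BMO$.

Let $D^0$ and $D^1$ be the Malliavin derivatives with respect to $W^0$ and $W^1$, the other variables being parameters. Differentiability is understood in every $L^p$, $p<\infty$; see~\cite{Nualart}. Given a scalar coordinate $B$ of $W$ and $s<t$, let $X^\ep$ be the composition of $X$ with the \emph{shift} $B_u\mapsto B_u+\ep(u\wedge t-u\wedge s)$. If $X$ is differentiable with respect to $B$, then $X^\ep-X=\int_0^\ep(\int_s^tD^B_uX\,du)^{\ep'}d\ep'$. Hence
\begin{equation}\label{shift-derivative}
\ep^{-1}(X^\ep-X)\longrightarrow\int_s^tD_u^BX\,du\quad\text{in every }L^p\text{ as }\ep\downarrow0,
\end{equation}
and $|X^\ep-X|\le\ep(t-s)\|D^BX\|_\infty$ when the derivative is bounded.

\begin{definition}\label{def-classes}
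Let $\Theta:[2,\infty)\to(0,\infty)$ be nondecreasing. It is called Osgood if \eqref{osgood} holds. Among the bounded measurable functions $F$ on $\Omega^0\times\Omega^1$, we define
\begin{align*}
\cali_\Theta&:=\Bigl\{F:\ \sup_{p\ge2}\ \esssup_{t\le T}\ \|D^1_tF\|_p/\Theta(p)<\infty\Bigr\},\\
\calc_\Theta&:=\Bigl\{F:\ D^1F\text{ is bounded and }\sup_{p\ge2}\ \esssup_{t\le T}\ \|D^0_tF\|_p/\Theta(p)<\infty\Bigr\}.
\end{align*}
The existence of the displayed derivatives is part of the definition.
\end{definition}

For example, $D^1F$ is bounded if $F$ is uniformly Lipschitz in the path of $W^1$ for the supremum norm. Such an $F$ belongs to every $\cali_\Theta$. If $|D^1_tF|\le C(1+\sup_s|W^0_s|+\sup_s|W^1_s|)$, then $F\in\cali_\Theta$ for the Osgood function $\Theta(p)=\sqrt p$.

\section{The equilibrium BSDE}\label{sec-bsde}
\subsection{The market and the two economies}
The next assumption is in force throughout the paper.

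\begin{assumption}\label{assumption}
{\rm (i)} The interest rate is zero. There are $n$ stocks with returns $\sigma_t(dW^0_t+\theta_tdt)$. The $n\times d_0$ matrix $\sigma$ is given, bounded and $\F^0$-progressive, and $\sigma\sigma^\top$ is uniformly positive definite.\\
{\rm (ii)} A risk premium is a process $\theta\in\Ht_\BMO$ with $\theta_t\in L_t$, the row space of $\sigma_t$.\\
{\rm (iii)} The initial wealth $\xi^i$ is bounded, and $0<\underline\gamma\le\gamma^i\le\ol\gamma$ for two constants. The liability of agent $i$ is $F^i=F(\omega^0,\omega^i)$, where $F$ is bounded and measurable.\\
{\rm (iv)} Agent $i$ takes prices as given and maximizes $\E[-\exp(-\gamma^i(\mathcal W^i_T-F^i))]$, where $\mathcal W^i=\xi^i+\int\pi^\top\sigma(dW^0+\theta dt)$. She uses the strategies $\pi\in\Ht$ that are adapted to her information and make $\exp(-\gamma^i\mathcal W^i)$ of class D.
\end{assumption}

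The stocks span the common noise exactly when $n=d_0$. We put $G^i:=\gamma^iF^i$ and $K:=\|G^1\|_\infty$.

\begin{definition}\label{def-economies}
{\rm (a)} In the mean-field economy, $\theta$ is $\F^0$-progressive and agent $i$ observes $\F^0\vee\F^i$. We call $\theta$ a mean-field equilibrium if the optimal strategies satisfy $N^{-1}\sum_{i\le N}\pi^{i,*}\to0$ in $\Ht$. We take agent $1$ as the representative and set
\[
\F=\F^0\vee\F^1,\qquad W=(W^0,W^1),\qquad \ol X:=\frac{\E[X/\gamma^1|\calf^0]}{\E[1/\gamma^1]} .
\]
{\rm (b)} In the $N$-agent economy, every agent observes $\F=\F^0\vee\dots\vee\F^N$ and $\theta$ is $\F$-progressive. We call $\theta$ an $N$-agent equilibrium if $\sum_{i\le N}\pi^{i,*}=0$. We set $W=(W^0,\dots,W^N)$ and, for a family $X=(X^i)_{i\le N}$,
\[
\ol X:=\sum_{i\le N}w_iX^i,\qquad w_i:=\frac{1/\gamma^i}{\sum_{j\le N}1/\gamma^j}\le\frac CN .
\]
\end{definition}

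Part (a) is the clearing property obtained in \cite[Theorem 5.1]{FS}. We usually omit the index of the agent, so that the same formulas apply to both economies. The bar commutes with $\E_t$, satisfies Jensen's inequality, and does not increase BMO norms (maximized over the agents). An event or a process is \emph{public} if it is $\calf^0$-measurable in case (a). In case (b) everything is public.

We regard $L_t$ as a subspace of the space of all Brownian directions. Let $z^\parallel$ be the orthogonal projection of $z$ on $L_t$, and let $z^\perp:=z-z^\parallel$. Thus $z^\perp$ includes the idiosyncratic components of $z$.

The individual problem is solved in \cite[Corollary 3.1 and Theorem 3.3]{FS} by the method of~\cite{HIM}. For every risk premium $\theta$, the BSDE
\begin{equation}\label{single}
y_t=G+\int_t^T\Bigl(-z_s\cdot\theta_s-\frac12|\theta_s|^2+\frac12|z_s^\perp|^2\Bigr)ds-\int_t^Tz_s\,dW_s
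\end{equation}
has a unique bounded solution. The unique optimal strategy is given by $\gamma\sigma^\top\pi^*=z^\parallel+\theta$, and the optimal utility given $\calf_0$ is $-\exp(-\gamma\xi+y_0)$. The proof applies without change in case (b), with $W$ in the role of the common noise.

In case (a) the optimal strategies are conditionally i.i.d., so their averages converge in $\Ht$ to $\E[\pi^{1,*}|\calf^0]$. Therefore, in both economies, $\theta$ is an equilibrium if and only if
\begin{equation}\label{clearing}
\theta=-\ol{z^\parallel}.
\end{equation}
Let $\wt z$ be the integrand of $\ol y$. It equals $(\ol{z^0},0)$ in case (a), where $z=(z^0,z^1)$, and $\ol z$ in case (b). In both cases $\ol{z\cdot\wt z}=|\wt z|^2$. Substituting \eqref{clearing} in \eqref{single} gives
\begin{equation}\label{main}
y_t=G+\int_t^T\Bigl(z_s\cdot\wt z_s-\frac12|\wt z_s|^2+c_s\Bigr)ds-\int_t^Tz_s\,dW_s
\end{equation}
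with $c=\frac12|z^\perp-\wt z^\perp|^2$. In case (a) this is the mean-field BSDE of~\cite{FS}, multiplied by $\gamma$.

We also need a truncation. For $m\in[1,\infty]$, we denote by $(\mathrm E_m)$ the equation \eqref{main} with
\[
c=\Gamma_m(z^\perp,\wt z^\perp),\qquad \Gamma_m(x,x'):=\tfrac12|x-x'|^2\kappa(|x|/m)\kappa(|x'|/m),\qquad\kappa(s):=1\wedge(2-s)^+ .
\]
The equilibrium BSDE is $(\mathrm E_\infty)$. Uniformly in $m$,
\begin{equation}\label{gamma-lip}
|\Gamma_m(x,0)-\Gamma_m(x',0)|\le2(|x|+|x'|)|x-x'| .
\end{equation}
In the mean-field economy with $n=d_0$ we have $\wt z=-\theta$ and $c=\Gamma_m(z^1,0)$.

\subsection{A priori bounds and a change of variable}
\begin{lemma}\label{lemma-apriori}
Every bounded solution of $(\mathrm E_m)$ has $z\in\Ht_\BMO$. Suppose that $m=\infty$, or that the economy is the mean-field one with $n=d_0$. Then
\[
|y|\le3K,\qquad\|z\|_\BMO^2\le e^{8K}.
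\]
\end{lemma}
\begin{proof}
The driver equals $\frac12|z|^2-\frac12|z-\wt z|^2+c$, which is at most $\frac12|z|^2$. Hence $e^y$ is a submartingale and $y\le K$. Also, the drift of $e^{2y}$ is at least $e^{2y}|z|^2$, which gives
\begin{equation}\label{energy}
\|z\|_\BMO^2\le\exp(2\sup y-2\inf y).
\end{equation}
The driver of $\ol y$ is $\frac12|\wt z|^2+\ol c\ge0$, so $\ol y\ge-K$.

We now compare two agents $i$ and $j$. In the mean-field economy these are two copies of the solution on $\Omega^0\times\Omega^1\times\Omega^2$. Under either hypothesis, both have the driver $-z\cdot\theta-\frac12|\theta|^2+\Gamma_m(z^\perp,0)$, with the same $\theta$ given by \eqref{clearing}. By \eqref{gamma-lip}, the driver of $y^i-y^j$ is $b\cdot(z^i-z^j)$ for some $b\in\Ht_\BMO$. So $y^i-y^j$ is a bounded martingale under an equivalent measure, and $|y^i-y^j|\le2K$. Averaging over $j$ yields $|y-\ol y|\le2K$. Thus $-3K\le y\le K$, and \eqref{energy} completes the proof.
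\end{proof}

In particular, \eqref{clearing} defines a risk premium for every bounded solution of $(\mathrm E_\infty)$. Since $\theta$ determines $(y,z)$ through \eqref{single}, \emph{equilibria correspond one-to-one to bounded solutions of $(\mathrm E_\infty)$} in both economies.

\begin{lemma}\label{lemma-transform}
Let $c$ be progressive with $\E\int_0^T|c|dt<\infty$. The substitution
\[
V=e^{\ol y}(1+y-\ol y),\qquad\zeta=\ol Vz+(V-\ol V)\wt z
\]
is a bijection from the bounded solutions of \eqref{main} onto the bounded solutions of
\begin{equation}\label{V-eq}
V_t=e^{\ol G}(1+G-\ol G)+\int_t^T\bigl(\ol V_sc_s+(V_s-\ol V_s)\ol c_s\bigr)ds-\int_t^T\zeta_s\,dW_s
\end{equation}
for which $\ol V$ has a positive lower bound. With $\wt\zeta$ the integrand of $\ol V$, its inverse is
\begin{equation}\label{inverse}
y=\log\ol V+\frac V{\ol V}-1,\qquad\wt z=\frac{\wt\zeta}{\ol V},\qquad z=\frac\zeta{\ol V}-\Bigl(\frac V{\ol V}-1\Bigr)\frac{\wt\zeta}{\ol V}.
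\end{equation}
\end{lemma}
\begin{proof}
Put $u=e^{\ol y}=\ol V$ and $r=y-\ol y$. Then
\[
du=-u\ol c\,dt+u\wt z\,dW,\qquad dr=-\bigl((z-\wt z)\cdot\wt z+c-\ol c\bigr)dt+(z-\wt z)dW.
\]
The product rule for $V=u(1+r)$ gives \eqref{V-eq}. Conversely, given $(V,\zeta)$, the pair \eqref{inverse} solves \eqref{main} with some integrable process $c'$ in place of $c$. The first part shows that $c'+r\ol{c'}=c+r\ol c$. Since $\ol r=0$, we get $\ol{c'}=\ol c$ and then $c'=c$.
\end{proof}

For $c=0$ the process $V$ is a martingale. The unique bounded solution of \eqref{main} with $c=0$ and a bounded terminal value $X$ is therefore
\begin{equation}\label{T-op}
\calt_t(X):=\log\E_t[e^{\ol X}]+\frac{\E_t[e^{\ol X}(X-\ol X)]}{\E_t[e^{\ol X}]},\qquad|\calt_t(X)|\le3\|X\|_\infty .
\end{equation}

\begin{lemma}\label{lemma-truncated}
Let $m<\infty$. In both economies, $(\mathrm E_m)$ has a unique bounded solution, and $\|y\|_\infty+\|z\|_\BMO+\|\zeta\|_\BMO\le C$. For two terminal values bounded by $K$, put $R=|\Del V|+|\Del\zeta|$. Then, for all $\beta\ge2$,
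\begin{align}
e^{\beta t}|\Del V_t|^2+\frac12\E_t\int_t^Te^{\beta s}R_s^2ds&\le\E_t\Bigl[e^{\beta T}|\Del V_T|^2+\frac C\beta\int_t^Te^{\beta s}(R_s+\ol R_s)^2ds\Bigr],\label{lip-1}\\
|\Del y_t|^2&\le C\,\E_t\bigl[|\Del G|^2+\ol{|\Del G|^2}\bigr].\label{lip-2}
\end{align}
The constants depend only on $K,m,T$. The same statements hold on every interval $[t,T]$.
\end{lemma}
\begin{proof}
Let $c$ be progressive with values in $[0,8m^2]$, an interval containing the range of $\Gamma_m$. The unique bounded solution of \eqref{main} is $y_t=\calt_t(G+\int_0^Tc\,ds)-\int_0^tc\,ds$. Hence $|y|+|V|+1/\ol V\le C$. The driver of \eqref{V-eq} is then bounded, which gives the BMO bounds.

By \eqref{inverse}, $\Gamma_m(z^\perp,\wt z^\perp)$ is a function of $(V,\ol V,\zeta^\perp,\wt\zeta^\perp)$. On the region $|V|\le C$, $1/C\le\ol V\le C$, it vanishes unless $\zeta^\perp$ and $\wt\zeta^\perp$ lie in a fixed ball. It is therefore Lipschitz there, with a constant independent of the dimension. So the solutions for two inputs $c$ satisfy
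\begin{equation}\label{gamma-V}
|\Del\Gamma_m|\le C(R+\ol R).
\end{equation}
Let $f$ be the driver of \eqref{V-eq}. We have $|\Del f|\le C(|\Del V|+|\Del c|+\ol{|\Del V|}+\ol{|\Del c|})$, and It\^o's formula gives
\begin{equation}\label{basic}
e^{\beta t}|\Del V_t|^2+\frac12\E_t\int_t^Te^{\beta s}R_s^2ds\le\E_t\Bigl[e^{\beta T}|\Del V_T|^2+\frac1{\beta-1}\int_t^Te^{\beta s}|\Del f_s|^2ds\Bigr].
\end{equation}
Put $\|X\|_{(\beta)}^2=\E\int_0^Te^{\beta s}\ol{|X_s|^2}ds$. For equal terminal values and large $\beta$, the average of \eqref{basic} yields $\|R\|_{(\beta)}^2\le C\beta^{-1}\|\Del c\|_{(\beta)}^2$. By \eqref{gamma-V}, the map $c\mapsto\Gamma_m(z^\perp,\wt z^\perp)$ is a contraction for large $\beta$. This proves existence and uniqueness.

For two solutions of $(\mathrm E_m)$, \eqref{gamma-V} and \eqref{basic} give \eqref{lip-1}. Add \eqref{lip-1} to its average and take $\beta$ large. The integral on the right is then absorbed, and \eqref{lip-2} follows from \eqref{inverse}.
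\end{proof}

\subsection{Two auxiliary estimates}
The next two lemmas are proved in the Appendix. The first one converts a stability estimate into a bound on the integrand.

\begin{lemma}\label{lemma-shift}
Let $(y,z)$ be a bounded solution of $(\mathrm E_m)$, let $B$ be a coordinate of $W$, and let $2\le p<\infty$. Suppose that, for all $s<t$, the shift of $B$ on $[s,t]$ satisfies
\[
\limsup_{\ep\downarrow0}\ep^{-1}\|y_t^\ep-y_t\|_p\le M(t-s).
\]
Then the $B$-component of $z$ satisfies $\|z^B_t\|_p\le M$ for a.e.\ $t$.
\end{lemma}

A shift on $[s,t]$ preserves null sets and the increments of $W$ after $t$. It therefore commutes with stochastic integration over $[t,T]$ and with $\E_u$ for $u\ge t$. So the shifted solution solves the shifted equation on $[t,T]$, with the same BMO norm there. When $n=d_0$, the projection $\perp$ is deterministic and $\sigma$ does not appear in this equation.

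\begin{lemma}\label{lemma-osgood}
Let $\Theta$ be Osgood and $\eta>0$. On some probability space, let $X$ and $\Lambda$ be nonnegative measurable processes with $X\le M$ and $\|\Lambda_t\|_p\le M\Theta(p)$ for a.e.\ $t$ and all $p\ge2$. If
\[
\E X_t\le\eta+\E\int_t^TX_s\Lambda_s^2\,ds,\qquad t\in[0,T],
\]
then $\eta+\E\int_0^TX_s\Lambda_s^2ds\le\varpi(\eta)$. Here $\varpi$ depends only on $M,T,\Theta$, and $\varpi(0+)=0$. For bounded $\Theta$ one can take $\varpi(\eta)=C\eta$.
\end{lemma}

\section{Uniqueness of the mean-field equilibrium}\label{sec-mf}
\subsection{Well-posedness under the Osgood condition}
\begin{theorem}\label{th-wellposed}
Let $n=d_0$, let $\Theta$ be Osgood, and let $F\in\cali_\Theta$. Then there is exactly one mean-field equilibrium $\theta$. If $F_j\to F$ in probability, with $\|F_j\|_\infty$ and the suprema defining $\cali_\Theta$ bounded in $j$, then the corresponding equilibria converge to $\theta$ in $\Ht$.
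\end{theorem}
\begin{proof}
No constant in this proof depends on the truncation level. By Lemma~\ref{lemma-apriori}, $|V|+1/\ol V\le C$ for every bounded solution of every $(\mathrm E_m)$.

\emph{Step 1: the idiosyncratic integrand.} Let $(y,z)$ be a bounded solution of $(\mathrm E_m)$, $m\le\infty$. Shift a coordinate of $W^1$ on $[s,t]$. This does not change $\wt z$, which is $\F^0$-adapted. By \eqref{gamma-lip}, the driver of $y^\ep-y$ on $[t,T]$ is $b\cdot(z^\ep-z)$ with $|b|\le|\wt z|+2(|z|+|z^\ep|)$. Lemma~\ref{lemma-apriori} and \eqref{bmo-facts} give
\[
|y_t^\ep-y_t|\le C\bigl(\E_t|G^\ep-G|^r\bigr)^{1/r},\qquad\text{hence}\qquad\|y^\ep_t-y_t\|_p\le C\|G^\ep-G\|_{p\vee r}.
\]
Since $\Theta(p\vee r)\le C\Theta(p)$, \eqref{shift-derivative} and Lemma~\ref{lemma-shift} imply
\begin{equation}\label{z1-bound}
\|z^1_t\|_p\le C\Theta(p)\qquad\text{for a.e.\ }t\text{ and all }p\ge2 .
\end{equation}
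To obtain one exceptional set, use rational $p$ and pass to increasing limits.

\emph{Step 2: stability.} Consider bounded solutions $(y,z)$ of $(\mathrm E_m)$ and $(\acute y,\acute z)$ of $(\mathrm E_{m'})$, where $m\le m'\le\infty$. Their liabilities may differ, but obey common bounds as in the statement. Put
\[
\Lambda=1+|z^1|+|\acute z^1|,\qquad U=|\Del V|+\ol{|\Del V|}.
\]
Since $z^1=\zeta^1/\ol V$, we have $|\Del z^1|\le C(|\Del\zeta|+\Lambda U)$. With \eqref{gamma-lip}, this gives
\[
|\Del c|\le2\Lambda|\Del z^1|+\Lambda^2\mathbf 1_{\{\Lambda>m\}}\le C(\Lambda|\Del\zeta|+\Lambda^2U)+\Lambda^3/m .
\]
The driver $f$ of \eqref{V-eq} satisfies $|\Del f|\le C(|\Del c|+\ol{|\Del c|}+U(\Lambda^2+\ol{\Lambda^2}))$. For nonnegative $X,X'$ we have $\E[X\ol{X'}]\le C\E[\ol XX']$. Therefore
\begin{align*}
2\E\bigl[|\Del V||\Del f|\bigr]&\le C\E\bigl[U|\Del c|+U^2(\Lambda^2+\ol{\Lambda^2})\bigr]\\
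&\le\tfrac12\E|\Del\zeta|^2+C\E\bigl[U^2(\Lambda^2+\ol{\Lambda^2})\bigr]+C/m .
\end{align*}
It\^o's formula for $|\Del V|^2$ now yields
\[
\E U_t^2+\E\int_t^T|\Del\zeta_s|^2ds\le C\Bigl(\|\Del G\|_2^2+\frac1m\Bigr)+C\E\int_t^TU_s^2(\Lambda_s^2+\ol{\Lambda_s^2})\,ds .
\]
By \eqref{z1-bound}, Lemma~\ref{lemma-osgood} applies. For every $\eta>C(\|\Del G\|_2^2+1/m)$ we obtain
\begin{equation}\label{stability}
\sup_t\E U_t^2+\|\Del\zeta\|_{\Ht}^2\le2\varpi(\eta).
\end{equation}

\emph{Step 3: conclusion.} Taking $m=m'=\infty$ and $\Del G=0$, and letting $\eta\downarrow0$, gives uniqueness. The continuity statement follows from \eqref{stability}, from $|\Del\theta|\le C(\ol{|\Del\zeta|}+|\theta|U)$, and from dominated convergence.

For existence, take the solutions of $(\mathrm E_m)$, $m\in\mathbb N$, given by Lemma~\ref{lemma-truncated}. By \eqref{stability}, $(V^m,\zeta^m)$ converges in $\Ht$. The coefficients in \eqref{inverse} are uniformly bounded and converge in measure, so $z^m$ converges in $\Ht$ to some $z$. The drivers of $(\mathrm E_m)$ then converge in $L^1(dt\otimes\P)$ to the driver of $(\mathrm E_\infty)$ at $z$. Hence $y^m$ converges in probability, uniformly in time, and the limit is a bounded solution of $(\mathrm E_\infty)$.
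\end{proof}

\subsection{Two solvable rounds}
The constructions in this subsection apply to both economies. Fix an $\F^0$-progressive unit vector $e_t\in L_t$ and let $B=\int e\,dW^0$. If $n=d_0$, we take for $B$ the first coordinate of $W^0$. An $\F$-Brownian motion is called \emph{untraded} if its integrands with respect to $W$ are orthogonal to $L$.

\begin{lemma}\label{lemma-rounds}
Let $s<t$ and let $X$ be bounded.\\
{\rm (U)} Suppose that $X$ is determined by $\calf_s$ and the increments on $[s,t]$ of an untraded, possibly multidimensional, Brownian motion. Then $y_u=\log\E_u[e^X]$ solves $(\mathrm E_\infty)$ on $[s,t]$ with terminal value $X$, and $\theta=0$.\\
{\rm (T)} Suppose that $X$ is determined by $\calf_s$ and the increments of $B$ on $[s,t]$. Then $y_u=\calt_u(X)$ solves $(\mathrm E_\infty)$ on $[s,t]$ with terminal value $X$, and
\begin{equation}\label{theta-energy}
\frac12\E_s\int_s^t|\theta_u|^2du=\log\E_s[e^{\ol X}]-\E_s[\ol X].
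\end{equation}
{\rm (G)} Let $t_k\uparrow T$. If a bounded process $y$ follows the dynamics of $(\mathrm E_\infty)$ on each $[0,t_k]$ and $y_{t_k}\to G$ a.s., then it extends to a bounded solution on $[0,T]$.
\end{lemma}
\begin{proof}
In (U), martingale representation gives $z^\parallel=0$. The driver is then $\frac12|z|^2$, as required. In (T), $\ol X$ has the same measurability as $X$, so the martingale $V$ is an integral with respect to $B$. Hence $z^\perp=\wt z^\perp=0$ and $c=0$. The driver of $\ol y$ is $\frac12|\theta|^2$, which gives \eqref{theta-energy}. In (G), \eqref{energy} holds on $[0,t_k]$ uniformly in $k$. So $z\in\Ht$, the driver is integrable, and we can let $k\to\infty$.
\end{proof}

Solutions on $[s,t]$ can be pasted along public events in $\calf_s$, because the bar commutes with multiplication by their indicators.

Given $\delta_k>0$ with $\sum_{k\ge0}\delta_k=T/4$, define
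\[
t_0=T/2,\qquad s_k=t_k+\delta_k,\qquad t_{k+1}=s_k+\delta_k,\qquad\beta_k=\delta_k^{-1/2}(B_{t_{k+1}}-B_{s_k}).
\]
Untraded noise will act on $[t_k,s_k]$, and traded noise on $[s_k,t_{k+1}]$. The failure of \eqref{osgood} allows the rounds to be long enough.

\begin{lemma}\label{lemma-grid}
If $\Theta$ is not Osgood, then $(\delta_k)$ can be chosen so that $\delta_k^{-1/2}2^{-k/p}\le C\Theta(p)$ for all $k\ge0$ and $p\ge2$.
\end{lemma}
\begin{proof}
Take $\delta_k=c_0\int_2^\infty\Theta(q)^{-2}q^{-1}2^{-k/q}dq$. Since $\sum_k2^{-k/q}\le2q$, the sum is finite, and $c_0$ can be chosen to make it $T/4$. For $p\ge4$, integrating over $[p/2,p]$ gives $\delta_k\ge c_0(\log2)\Theta(p)^{-2}2^{-2k/p}$. The case $p<4$ follows from the case $p=4$.
\end{proof}

We use this grid when $\Theta$ is not Osgood, and an arbitrary one otherwise. We also fix a smooth, odd, nondecreasing function $g$ with $g=1$ on $[1/2,\infty)$. A standard normal variable exceeds $1/2$ with a probability between $0.3$ and $0.31$.

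\subsection{Multiplicity caused by idiosyncratic risk}
\begin{theorem}\label{th-coin}
Let $\Theta$ be non-Osgood, let $n\le d_0$ be arbitrary, and let $a\ge10$. There is $F\in\cali_\Theta$ with $K=a$ and $\ol G=0$ such that:\\
{\rm (i)} the liabilities $F^i$, $i\ge1$, are i.i.d.\ and independent of $W^0$;\\
{\rm (ii)} for every $v\in[\log(2a),a-3]$ there is a mean-field equilibrium with $y_0=v$.
\end{theorem}
\begin{proof}
Let $\eta_k$ be the normalized increment on $[t_k,s_k]$ of the first coordinate of $W^1$. Choose events $A_k\in\sigma(\beta_k)$ of probability $\alpha=1/(1+2a^2)$. Let $\tau$ be the first $k\ge0$ for which $A_k$ does not occur, and put
\[
G=a\,g(\eta_\tau),\qquad F=G/\gamma .
\]
Given $\calf^0$, the variable $\eta_\tau$ is standard normal and independent of $\gamma$. This proves (i) and $\ol G=0$. For $t\in(t_k,s_k)$ we have $|D^1_tF|\le C\delta_k^{-1/2}\mathbf 1_{\{\tau=k\}}$, and $D^1_tF=0$ at other times. Since $\P(\tau=k)\le2^{-k}$, Lemma~\ref{lemma-grid} gives $F\in\cali_\Theta$.

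We look for a solution that equals $G$ after $t_{\tau+1}$ and satisfies $y_{t_k}=\log x_k$ on $\{\tau\ge k\}$, with constants $x_k$. On this event, $y_{t_{k+1}}$ equals $\log x_{k+1}$ on $A_k$ and $ag(\eta_k)$ on $A_k^c$. Its average is $\mathbf 1_{A_k}\log x_{k+1}$. Round (T) gives
\[
y_{s_k}=\log b(x_{k+1})+\frac{(1-\alpha)a}{b(x_{k+1})}\,g(\eta_k),\qquad b(x):=1-\alpha+\alpha x=(1-\alpha)\Bigl(1+\frac x{2a^2}\Bigr).
\]
Put $M(u)=\E\cosh(ug(\eta_0))$, so that $\frac12\cosh u\le M(u)\le\cosh u$. Round (U) gives $y_{t_k}=\log\Phi(x_{k+1})$, where
\[
\Phi(x):=b(x)\,M\Bigl(\frac a{1+x/(2a^2)}\Bigr).
\]
By Lemma~\ref{lemma-rounds}, every bounded sequence $x_k\ge1$ with $x_k=\Phi(x_{k+1})$ defines an equilibrium, with $y$ constant on $[0,t_0]$.

Let $J=[2a,e^{a-1}/4]$. The point $x^*=2a^2(a-1)$ lies in $J$ for $a\ge10$. Indeed, $1800<e^9/4$, and $a^2(a-1)e^{-a}$ decreases on this range. Moreover,
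\[
\Phi(2a)\ge\frac12\cosh\frac{a^2}{a+1}\ge\frac{e^{a-1}}4,\qquad\Phi(x^*)\le a\cosh1<2a .
\]
By continuity, $\Phi(J)\supset J$. Starting from any $x_0\in J$, we can thus choose successive preimages $x_1,x_2,\ldots$ in $J$. Since $e^v\in J$, this proves (ii).
\end{proof}

\begin{remark}
Every agent prefers a smaller $v$, so these equilibria are Pareto ranked. Full insurance corresponds to the value $0$, and no trade to $\log M(a)\le a$. The mechanism is a negative feedback. If continuation is expected to be costly, its state price is close to one. A liability that falls due only when the process stops then has little market value, and its realization hardly affects the agent. If continuation is expected to be cheap, she bears almost the whole shock.
\end{remark}

\subsection{Multiplicity caused by untraded public noise}\label{sec-sunspot}
We again consider both economies. Suppose that there is a scalar Brownian motion $B'$ that is public and untraded. We construct a liability whose dependence on the noise after $t_0$ is completely spanned, and equilibria that nevertheless react to $B'$.

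Let $a=120$ and $\chi_k=(1+g(\beta_k))/2$. Define
\[
H_k=a\sum_{j\ge k}(-1)^j(1-\chi_j)\prod_{k\le l<j}\chi_l=(-1)^ka(1-\chi_k)+\chi_kH_{k+1}.
\]
Then $|H_k|\le a$, the variable $(-1)^kH_k$ has the law of $H_0$, and $\E H_k=(-1)^ka/3$. Let $A_k=\{\beta_k\ge1/2\}$ and $\alpha=\P(A_k)\in(1/4,1/2)$. On $A_0\cap\dots\cap A_{k-1}$ we have $H_0=H_k$.

The \emph{type} of agent $i$ is $\vr^i=g(\eta^i)$, where $\eta^i$ is the normalized increment on $[0,t_0]$ of the first coordinate of $W^i$. Her liability is
\begin{equation}\label{sunspot-F}
F^i=\vr^iH_0/\gamma^i .
\end{equation}
Clearly $D^1F$ is bounded. Let $\nu$ be the law of $\vr^1$ in the mean-field economy, and $\nu=\sum_iw_i\delta_{\vr^i}$ in the $N$-agent economy. Then $\ol{\psi(\vr)}=\nu(\psi):=\int\psi\,d\nu$. Put $\mu=\int x\,\nu(dx)$.

Round (T) gives the solution $y^{\rm e}_t=\calt_t(G)$ on $[t_0,T]$, which we call efficient. Let $\theta^{\rm e}$ be its risk premium. We have $|\ol{y^{\rm e}}|\le a|\mu|$. On $A_0\cap\dots\cap A_{k-1}$ and for $t\in[t_k,s_k]$, we have $y^{\rm e}_t=\phi_k(\vr)$, where
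\begin{equation}\label{phi}
\phi_k(x)=\log\E[e^{\mu H_k}]+(x-\mu)\frac{\E[H_ke^{\mu H_k}]}{\E[e^{\mu H_k}]},\qquad x\in[-1,1],
\end{equation}
and $\mu$ is held fixed in the expectations. By continuity in $\mu$, there is $\ep_0\in(0,1/a]$ such that
\begin{equation}\label{phi-close}
|\phi_k(x)-(-1)^kax/3|\le1\qquad\text{for all $k$ and $x$, whenever }|\mu|\le\ep_0 .
\end{equation}
Let $\caln$ be the compact set of probability measures on $[-1,1]$ with $|\mu|\le\ep_0$ and $\int|x|d\nu\ge1/2$.

\begin{lemma}\label{lemma-sunspot}
Let $\Sigma_0$ be any event determined by $B'_{s_0}-B'_{t_0}$. For the liability \eqref{sunspot-F} there is an equilibrium with
\[
\theta=\mathbf 1_{\Sigma_0}\theta^{\rm s}+\mathbf 1_{\Sigma_0^c}\theta^{\rm e}\quad\text{on }[s_0,t_1].
\]
The processes $\theta^{\rm s},\theta^{\rm e}$ are functions of $(\nu,W^0)$ that do not depend on the choice of $\Sigma_0$, and
\begin{equation}\label{two-energies}
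\E_{s_0}\int_{s_0}^{t_1}|\theta^{\rm e}_t|^2dt\le4a|\mu|,\qquad\E_{s_0}\int_{s_0}^{t_1}|\theta^{\rm s}_t|^2dt\ge6\cdot\mathbf 1_{\{\nu\in\caln\}} .
\end{equation}
On the whole interval $[0,T]$, $\theta$ is a function of $(\nu,W^0,B')$.
\end{lemma}
\begin{proof}
If $\nu\notin\caln$, we follow $y^{\rm e}$ after $t_0$. Suppose that $\nu\in\caln$.

\emph{Step 1: the recursion.} Let $\Sigma_k=\{B'_{s_k}>B'_{t_k}\}$ for $k\ge1$, and $O_k=\bigcap_{j<k}(A_j\cap\Sigma_j)$. We seek functions $\psi_k$ such that $y_{t_k}=\psi_k(\vr)$ on $O_k$. As soon as one of the events $\Sigma_j,A_j$ fails, the solution follows $y^{\rm e}$ until $T$.

On $O_k\cap\Sigma_k$, the terminal value of the trading round is $X=\mathbf 1_{A_k}\psi(\vr)+\mathbf 1_{A_k^c}y^{\rm e}_{t_{k+1}}$ with $\psi=\psi_{k+1}$. Define $\ell_k$ by \eqref{phi}, with the expectations conditioned on $A_k^c$. It is $a$-Lipschitz, $|\nu(\ell_k)|\le1$, and $|\ell_k|\le a+2$. The transform $V$ of $y^{\rm e}$ is a martingale, so its mean given $\calf_{s_k}$ and $A_k^c$ is the transform of $\ell_k(\vr)$. Hence \eqref{T-op} gives $\calt_{s_k}(X)=(\mathcal R_k\psi)(\vr)$, where
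\begin{gather*}
\mathcal R_k\psi=q\psi+(1-q)\ell_k-\Bigl(q\log\frac q\alpha+(1-q)\log\frac{1-q}{1-\alpha}\Bigr),\\
q=\frac{\alpha e^{\nu(\psi)}}{\alpha e^{\nu(\psi)}+(1-\alpha)e^{\nu(\ell_k)}} .
\end{gather*}
The term in parentheses lies in $[0,\log4]$. On $O_k\cap\Sigma_k^c$ we have $y_{s_k}=\phi_k(\vr)$. Round (U) therefore requires
\begin{equation}\label{recursion}
\psi_k=\log\Bigl(\tfrac12e^{\phi_k}+\tfrac12e^{\mathcal R_k\psi_{k+1}}\Bigr),\qquad k\ge1 .
\end{equation}
The function $\psi_0$ is defined in the same way, with the weights $\P(\Sigma_0^c)$ and $\P(\Sigma_0)$.

\emph{Step 2: invariant sets.} Let $\calk_k$ be the set of $a$-Lipschitz functions on $[-1,1]$ with
\[
\phi_k-\log2\le\psi\le2a,\qquad\nu(\psi)\ge10 .
\]
It is compact and contains the constant $2a$. For $\psi\in\calk_{k+1}$ we have $1-q\le3e^{-9}$, and so
\[
\mathcal R_k\psi\ge\psi-3e^{-9}(3a+2)-\log4\ge\psi-2 .
\]
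The image $\psi'$ of $\psi$ under \eqref{recursion} is $a$-Lipschitz and lies between $\phi_k-\log2$ and $2a$. By \eqref{phi-close},
\[
\psi'(x)\ge\max\{\phi_k(x),\ \phi_{k+1}(x)-\log2-2\}-\log2\ge40|x|-5 .
\]
Thus $\nu(\psi')\ge15$ and $\psi'\in\calk_k$.

The sequences in $\prod_{k\ge1}\calk_k$ that satisfy \eqref{recursion} for $k\le j$ form nonempty compact sets, which decrease in $j$. Some sequence therefore satisfies \eqref{recursion} for all $k$. All the constraints are jointly closed in $(\nu,(\psi_k))$, so the admissible pairs form a compact metric space that projects onto $\caln$. A continuous surjection between compact metric spaces has a Borel section \cite[Theorem I.4.2]{Partha}. We can thus choose $(\psi_k)_{k\ge1}$ as a Borel function of $\nu$.

\emph{Step 3: the equilibrium.} Paste the rounds along the public events above. On $[0,t_0]$ use round (U) with the idiosyncratic Brownian motions. The resulting process is bounded. It coincides with $y^{\rm e}$ from some time before $T$ onwards, almost surely, so Lemma~\ref{lemma-rounds} (G) applies.

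Let $\theta^{\rm s}$ be the premium in the first trading round with terminal value $X$ as in Step 1. For $\nu\notin\caln$ put $\theta^{\rm s}=\theta^{\rm e}$. The first bound in \eqref{two-energies} follows from \eqref{theta-energy} and $|\ol{y^{\rm e}}|\le a|\mu|$. For $\nu\in\caln$, we have $\ol X=\nu(\psi_1)$ on $A_0$ and $\ol X\le1$ on $A_0^c$. Hence
\[
\log\E_{s_0}[e^{\ol X}]-\E_{s_0}[\ol X]\ge\log\alpha+(1-\alpha)(\nu(\psi_1)-1)\ge\tfrac92-\log4>3,
\]
which gives the second bound.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th-main-1}
Fix $\sigma$ and the law of $(\xi,\gamma)$ as in Assumption~\ref{assumption}, and let $\Theta$ be as in Definition~\ref{def-classes}. The following are equivalent.\\
{\rm (i)} Every $F\in\cali_\Theta$ has exactly one mean-field equilibrium.\\
{\rm (ii)} $n=d_0$ and $\Theta$ is Osgood.\\
If {\rm (ii)} fails, then some $F\in\cali_\Theta$ has a continuum of mean-field equilibria.
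\end{theorem}
\begin{proof}
Theorem~\ref{th-wellposed} shows that (ii) implies (i). Theorem~\ref{th-coin} covers the case where $\Theta$ is not Osgood.

Suppose that $n<d_0$. Let $e'_t$ be the first nonzero projection of a standard basis vector of $\R^{d_0}$ on the orthogonal complement of $L_t$, normalized to length one. Then $B'=\int e'dW^0$ is public and untraded. The liability \eqref{sunspot-F} belongs to $\cali_\Theta$. In the mean-field economy, $\mu=0$ and $\E|\vr|\ge0.6$, so $\nu\in\caln$ and $\theta^{\rm e}=0$. Apply Lemma~\ref{lemma-sunspot} with $\Sigma_0=\{B'_{s_0}-B'_{t_0}\le x\}$. By \eqref{two-energies}, $\E\int_{s_0}^{t_1}|\theta_t|^2dt$ is strictly increasing in $x\in\R$, so these equilibria are distinct.
\end{proof}

The counterexamples cannot be small. The next result, which is in the spirit of the global uniqueness theorem of~\cite{KXZ}, is proved in the Appendix.

\begin{proposition}\label{prop-small}
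For any $n\le d_0$ and any measurable liability with $K\le1/12$, there is at most one mean-field equilibrium.
\end{proposition}

\begin{remark}
The hypothesis of \cite[Theorem 4.1]{FS} implies $K<1/24$, because the constant $C_\gamma$ used there is at least $\|\gamma\|_\infty/2$. The equilibrium constructed there is therefore the only one, as expected in \cite[Remark 5.2]{FS}.
\end{remark}

\section{Exact market clearing and the large population limit}\label{sec-limit}
In this section $n=d_0$ and $D^1F$ is bounded. Theorem~\ref{th-wellposed}, applied with a constant $\Theta$, gives a unique mean-field equilibrium $\theta^{\rm mfg}$. We first show that the finite economies have equilibria.

\begin{theorem}\label{th-N-existence}
Let $n=d_0$, and let $F$ and $D^1F$ be bounded. Then an $N$-agent equilibrium exists for every sufficiently large $N$.
\end{theorem}
\begin{proof}
Put $\lambda=\|D^1G^1\|_\infty$ and $m=1+\sqrt d\,\lambda$. Let $(y^i,z^i)_{i\le N}$ be the solution of $(\mathrm E_m)$. It suffices to show that $|z^{i\perp}|\le m$ for all $i$, because the truncation is then inactive. The constants below depend on $m$ but not on $N$.

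Shift a coordinate of $W^j$, $j\ge1$, on $[s,t]$. The shifted family solves $(\mathrm E_m)$ on $[t,T]$. Only its $j$-th terminal value has changed, and by at most $\delta:=\ep\lambda(t-s)$. Hence $|\Del V^i_T|\le C\delta(\mathbf 1_{\{i=j\}}+1/N)$. Put $\|X\|_*^2=\sup_{u\in[t,T]}\|\E_u\int_u^Te^{\beta v}|X_v|^2dv\|_\infty$. By \eqref{lip-1} and $w_k\le C/N$,
\[
\|\Del V^i\|_\infty+\|R^i\|_*\le Ce^{\beta T/2}\delta\Bigl(\mathbf 1_{\{i=j\}}+\frac1N\Bigr)+\frac C{\sqrt\beta}\Bigl(\|R^i\|_*+\frac1N\sum_k\|R^k\|_*\Bigr).
\]
Fix a large $\beta$. Averaging over $i$ gives $N^{-1}\sum_k\|R^k\|_*\le C\delta/N$. Substituting this back, we find that the left side is at most $C\delta(\mathbf 1_{\{i=j\}}+1/N)$. From \eqref{inverse} and the bounds of Lemma~\ref{lemma-truncated} we obtain, on $[t,T]$,
\[
|\Del y^i|\le C\delta/N\quad(i\ne j),\qquad\|\Del\ol z\|_\BMO\le C\delta/N .
\]

For $i=j$ we need a leading constant that does not depend on $m$, and we return to \eqref{main}. Since $\Gamma_m$ is Lipschitz, the driver of $\Del y^j$ has the form $b\cdot\Del z^j+\rho$, where
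\[
\|b\|_\BMO\le C,\qquad|\rho|\le C\bigl(1+|z^j|+|\ol z|+|\ol z^{\,\ep}|\bigr)|\Del\ol z| .
\]
Remove $b$ by a change of measure. The Cauchy--Schwarz inequality and \eqref{bmo-facts} give
\[
|\Del y^j_t|\le\delta+\E_t^{\mathbb Q}\int_t^T|\rho_u|du\le\delta(1+C/N).
\]
By Lemma~\ref{lemma-shift} with $p\to\infty$, each $W^j$-coordinate of $z^i$ is bounded by $\lambda(\mathbf 1_{\{i=j\}}+C/N)$. Thus $|z^{i\perp}|\le\sqrt d\,\lambda(1+C/\sqrt N)$, which is at most $m$ for large $N$.
\end{proof}

The second main result concerns all the equilibria of the finite economies.

\begin{theorem}\label{th-main-2}
Let $n=d_0$, and let $\Theta$ be as in Definition~\ref{def-classes}. The following are equivalent.\\
{\rm (i)} For every $F\in\calc_\Theta$, $\sup\|\theta^N-\theta^{\rm mfg}\|_{\Ht}\to0$ as $N\to\infty$, where the supremum runs over all $N$-agent equilibria $\theta^N$.\\
{\rm (ii)} $\Theta$ is Osgood.\\
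If $\Theta$ is bounded, the supremum is $O(N^{-1/2})$. If $\Theta$ is not Osgood, there are $F\in\calc_\Theta$ with $\theta^{\rm mfg}=0$ and $N$-agent equilibria $\theta^N$, invariant under permutations of the agents, such that
\begin{equation}\label{no-chaos}
\liminf_{N\to\infty}\ \inf\bigl\{\|\theta^N-\theta\|_{\Ht}:\ \theta\in\Ht\text{ is $\F^0$-progressive}\bigr\}\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: regularity of the mean-field solution.} Let $F\in\calc_\Theta$, and let $(y,z)$ be the mean-field solution. By \eqref{z1-bound} for a constant function, $z^1$ is bounded. So $(y,z)$ solves $(\mathrm E_m)$ for some finite $m$. A shift of $W^0$ on $[s,t]$ commutes with the bar, and the shifted solution solves $(\mathrm E_m)$ on $[t,T]$ with terminal value $G^\ep$. By \eqref{lip-2}, $\|y^\ep_t-y_t\|_p\le C\|G^\ep-G\|_p$ with $C$ independent of $p\ge2$. Lemma~\ref{lemma-shift} gives
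\begin{equation}\label{z-bound}
\|z_t\|_p+\|\theta^{\rm mfg}_t\|_p\le C\Theta(p)\qquad\text{for a.e.\ }t\text{ and all }p\ge2 .
\end{equation}

\emph{Step 2: comparison with an arbitrary equilibrium.} Let $\theta^N$ be an $N$-agent equilibrium with solution $(y^{N,i},z^{N,i})$. We know nothing about its regularity, so we use an inequality of relative entropy type. Let $(y^i,z^i)$ be agent $i$'s copy of the mean-field solution, viewed in the $N$-agent filtration. In this step the bar is the $N$-agent average. Put
\begin{gather*}
h^i=y^{N,i}-y^i,\qquad\Del z^i=z^{N,i}-z^i,\qquad\Del\theta=\theta^N-\theta^{\rm mfg},\\
P^i=z^{i\parallel}+\theta^{\rm mfg},\qquad\Del P^i=\Del z^{i\parallel}+\Del\theta .
\end{gather*}
Then $h_T=0$, and $|h|\le6K$ by Lemma~\ref{lemma-apriori}. Exact clearing means that $\ol{\Del P}=-\ol P$. Given $\calf^0$, the processes $P^i/\gamma^i$ are i.i.d.\ and centered. Hence $\|\ol P\|_{\Ht}^2\le C/N$.

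The driver in \eqref{single} equals $\frac12|z|^2-\frac12|z^\parallel+\theta|^2$. So the driver of $h$ is
\[
z\cdot\Del z-P\cdot\Del P+\tfrac12|\Del z|^2-\tfrac12|\Del P|^2 .
\]
Let $\Psi(h)=\frac12(e^{2h}-1)-h\ge0$. By It\^o's formula, the drift of $\Psi(h)$ is
\[
\tfrac12e^{2h}\bigl(|\Del z|^2+|\Del P|^2\bigr)-(e^{2h}-1)(z\cdot\Del z-P\cdot\Del P)+\tfrac12\bigl(|\Del z|^2-|\Del P|^2\bigr).
\]
By Young's inequality, the sum of the first two terms is at least
\[
-2\sinh^2(h)\bigl(|z|^2+|P|^2\bigr)\ge-C\Psi(h)\bigl(|z|^2+|P|^2\bigr).
\]
For the third term we use market clearing. Since $|\Del z|\ge|\Del P-\Del\theta|$, its average is at least
\[
\tfrac12|\Del\theta|^2+\ol P\cdot\Del\theta\ge\tfrac14|\Del\theta|^2-|\ol P|^2 .
\]
Consequently,
\[
\E\ol{\Psi(h_t)}+\frac14\E\int_t^T|\Del\theta_s|^2ds\le\frac CN+C\E\int_t^T\ol{\Psi(h_s)(|z_s|^2+|P_s|^2)}\,ds .
\]
The functional $X\mapsto\E\ol X$ is the expectation on $\Omega\times\{1,\dots,N\}$ under which agent $i$ is drawn with probability $w_i$. As $w_i\le C/N$, \eqref{z-bound} remains true on this space. If $\Theta$ is Osgood, Lemma~\ref{lemma-osgood} gives $\|\Del\theta\|_{\Ht}^2\le4\varpi(C/N)$, uniformly over the equilibria. This proves (i), and the rate for bounded $\Theta$.

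\emph{Step 3: failure of the limit.} Let $\Theta$ be non-Osgood, and take the liability \eqref{sunspot-F}. For $t\in(s_k,t_{k+1})$, the recursion for $H_k$ gives
\[
|D^0_tH_0|\le C\delta_k^{-1/2}\prod_{l<k}\chi_l,
\]
and $D^0_tH_0=0$ at other times. The same bound holds for the partial sums of $H_0$, which justifies the differentiation. Since $\E\chi_l^p\le\E\chi_l=1/2$, Lemma~\ref{lemma-grid} shows that $F\in\calc_\Theta$. In the mean-field economy $\mu=0$. The efficient solution, preceded by a round (U) on $[0,t_0]$, then has zero risk premium. By uniqueness, $\theta^{\rm mfg}=0$.

In the $N$-agent economy, let $B'$ be the first coordinate of $N^{-1/2}\sum_{i\le N}W^i$. It is public and untraded. Let $\theta^N$ be the equilibrium of Lemma~\ref{lemma-sunspot} with $\Sigma_0=\{B'_{s_0}>B'_{t_0}\}$. It is a function of $(\nu,W^0,B')$, and is therefore invariant under permutations. The event $\Sigma_0$ has probability $1/2$ and is independent of $(\nu,W^0)$. So, for every $\F^0$-progressive $\theta$,
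\[
\|\theta^N-\theta\|_{\Ht}^2\ge\frac12\E\int_{s_0}^{t_1}\bigl(|\theta^{\rm s}_t-\theta_t|^2+|\theta^{\rm e}_t-\theta_t|^2\bigr)dt\ge\frac14\E\int_{s_0}^{t_1}|\theta^{\rm s}_t-\theta^{\rm e}_t|^2dt .
\]
The types are centered and independent of the weights, and $\E|\vr^1|\ge0.6$. By the law of large numbers, $\E|\mu|\to0$ and $\P(\nu\in\caln)\to1$. By \eqref{two-energies}, the lower limit of the right side is at least $3/2$. This proves \eqref{no-chaos}, and (i) fails.
\end{proof}

\begin{remark}
The heuristic derivation in \cite[Section 4.1]{FS} applies de Finetti's theorem to an exchangeable solution and identifies the tail $\sigma$-field with the common information. By \eqref{no-chaos}, this identification can fail. The process $N^{-1/2}\sum_iW^i$ is symmetric and does not vanish in the limit, and when it is observed it supplies an untraded public noise. The finite economy with $n=d_0$ then behaves like a mean-field economy with $n<d_0$.
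\end{remark}

\section{Conclusion and discussions}\label{sec-conclusion}
For bounded liabilities and BMO risk premia, and when the stocks span the common noise, the two noises play separate roles. Regularity in the idiosyncratic noise makes the mean-field equilibrium unique. Given a bounded idiosyncratic derivative, regularity in the common noise makes it the limit of all exact equilibria. In both cases the condition \eqref{osgood} is sharp. When some common noise is not traded, even a bounded idiosyncratic derivative does not ensure uniqueness.

These equivalences concern classes of liabilities, and they do not decide uniqueness for each liability outside the Osgood classes. We have not studied existence for general measurable liabilities. Nor have we determined which regularity of $F$ and $\sigma$ in the common noise restores uniqueness for large data when $n<d_0$. It would also be interesting to know whether the sunspot equilibria survive when the agents observe only prices and their own shocks.

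\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lemma-shift}}
By the Cameron--Martin formula, $\E_s[y_t^\ep]=\E_s[y_t\exp(\ep(B_t-B_s)-\ep^2(t-s)/2)]$. Differentiating at $\ep=0$ and using the hypothesis, we get
\[
\|\E_s[y_t(B_t-B_s)]\|_p\le M(t-s).
\]
On the other hand, with $f$ the driver of $y$,
\[
\E_s[y_t(B_t-B_s)]=\E_s\int_s^tz^B_udu-\E_s\Bigl[(B_t-B_s)\int_s^tf_udu\Bigr].
\]
Divide by $t-s$, and regard each term as a step process on the intervals $(s,t]$ of the $j$-th dyadic partition. The first term on the right is the orthogonal projection of $z^B$ on the adapted step processes, so it converges to $z^B$ in $\Ht$. The $L^1(dt\otimes\P)$-norm of the second term is at most
\[
\bigl\|\max|B_t-B_s|\bigr\|_2\,\Bigl\|\int_0^T|f_u|du\Bigr\|_2,
\]
where the maximum runs over the partition. This tends to zero, the last factor being finite because $z\in\Ht_\BMO$. Along a subsequence, the left side thus converges to $z^B$ almost everywhere. Fatou's lemma gives the claim.\qed

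\subsection{Proof of Lemma~\ref{lemma-osgood}}
We may assume that $M\ge1$. Put $\rho(t)=\eta+\E\int_t^TX_s\Lambda_s^2ds$ and $l=-\log\rho$. For $p\ge3$, H\"older's inequality gives
\[
-\rho'(t)\le\|\Lambda_t\|_p^2\,\|X_t\|_{p/(p-2)}\le M^3\Theta(p)^2\rho(t)^{1-2/p}.
\]
With $p=l(t)\vee3$ this becomes $l'\le e^2M^3\Theta(l\vee3)^2$. Therefore
\[
\int_{l(0)}^{\log(1/\eta)}\frac{dp}{\Theta(p\vee3)^2}\le e^2M^3T .
\]
By \eqref{osgood}, this gives a lower bound for $l(0)$ that tends to infinity as $\eta\downarrow0$. If $\Theta$ is bounded, it gives $l(0)\ge\log(1/\eta)-C$.\qed

\subsection{Proof of Proposition~\ref{prop-small}}
The driver is $f=z^\parallel\cdot\wt z^\parallel-\frac12|\wt z^\parallel|^2+\frac12|z^\perp|^2$, so $|f|\le\frac12|z|^2+|\wt z|^2$. It\^o's formula for $y^2$ and Lemma~\ref{lemma-apriori} give $\|z\|_\BMO^2\le K^2+9K\|z\|_\BMO^2$. Hence every bounded solution has $\|z\|_\BMO\le2K\le1/6$.

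For two solutions, let $x$ be the midpoint of their integrands. Then
\[
\Del f=\Del z^\parallel\cdot\wt x^\parallel+(x^\parallel-\wt x^\parallel)\cdot\Del\wt z^\parallel+x^\perp\cdot\Del z^\perp .
\]
By the Cauchy--Schwarz inequality, $\E_t\int_t^T|\Del f_s|ds\le\frac23\|\Del z\|_\BMO$. The same bound follows for $|\Del y_t|$. It\^o's formula for $|\Del y|^2$ now gives $\|\Del z\|_\BMO^2\le\frac89\|\Del z\|_\BMO^2$. Thus $\Del z=0$ and $\Del y=0$.\qed

\begin{thebibliography}{99}
\bibitem{BE} P.~Briand and R.~Elie, \emph{A simple constructive approach to quadratic BSDEs with or without delay}, Stochastic Process. Appl. 123 (2013), 2921--2939.
\bibitem{Buhlmann} H.~B\"uhlmann, \emph{An economic premium principle}, ASTIN Bull. 11 (1980), 52--60.
\bibitem{Calvet} L.~E.~Calvet, \emph{Incomplete markets and volatility}, J. Econom. Theory 98 (2001), 295--338.
\bibitem{CS} D.~Cass and K.~Shell, \emph{Do sunspots matter?}, J. Polit. Econ. 91 (1983), 193--227.
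\bibitem{CHKP} P.~Cheridito, U.~Horst, M.~Kupper and T.~A.~Pirvu, \emph{Equilibrium pricing in incomplete markets under translation invariant preferences}, Math. Oper. Res. 41 (2016), 174--195.
\bibitem{CN} P.~Cheridito and K.~Nam, \emph{BSDEs with terminal conditions that have bounded Malliavin derivative}, J. Funct. Anal. 266 (2014), 1257--1285.
\bibitem{FS} M.~Fujii and M.~Sekine, \emph{Mean-field equilibrium price formation with exponential utility}, Stochastics and Dynamics; cited from the arXiv version dated January 6, 2025.
\bibitem{FT} M.~Fujii and A.~Takahashi, \emph{Strong convergence to the mean-field limit of a finite agent equilibrium}, arXiv:2010.09186.
\bibitem{GK} P.~Gottardi and A.~Kajii, \emph{The structure of sunspot equilibria: the role of multiplicity}, Rev. Econom. Stud. 66 (1999), 713--732.
\bibitem{HSZ} U.~Horst, E.~Schmidek and H.~Zhang, \emph{Multidimensional quadratic BSDEs with weak interactions and their applications in mean-field games of controls}, arXiv:2606.27640.
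\bibitem{HIM} Y.~Hu, P.~Imkeller and M.~M\"uller, \emph{Utility maximization in incomplete markets}, Ann. Appl. Probab. 15 (2005), 1691--1712.
\bibitem{KXZ} C.~Kardaras, H.~Xing and G.~\v{Z}itkovi\'c, \emph{Incomplete stochastic equilibria for dynamic monetary utility}, arXiv:1505.07224.
\bibitem{Kazamaki} N.~Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{Partha} K.~R.~Parthasarathy, \emph{Probability Measures on Metric Spaces}, Academic Press, 1967.
\bibitem{Sekine-thesis} M.~Sekine, \emph{Mean field equilibrium asset pricing models with exponential utility}, arXiv:2603.22058.
\bibitem{Sekine-default} M.~Sekine, \emph{Mean-field equilibrium price formation under single-default risk}, arXiv:2607.17502.
\bibitem{Tevzadze} R.~Tevzadze, \emph{Solvability of backward stochastic differential equations with quadratic growth}, Stochastic Process. Appl. 118 (2008), 503--515.
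\bibitem{Wang} S.~Wang, \emph{Universal existence and generic uniqueness for quadratic BSDE systems in a two-player stochastic differential game}, arXiv:2609.29762.
\bibitem{XZ} H.~Xing and G.~\v{Z}itkovi\'c, \emph{A class of globally solvable Markovian quadratic BSDE systems and applications}, Ann. Probab. 46 (2018), 491--550.
\bibitem{Yudovich} V.~I.~Yudovich, \emph{Uniqueness theorem for the basic nonstationary problem in the dynamics of an ideal incompressible fluid}, Math. Res. Lett. 2 (1995), 27--38.
\end{thebibliography}
\end{document}
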